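# A Short Convergence Analysis of Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting minimizes an empirical risk whose infimum may be unattainable. Telgarsky (2012) showed that $O(1/\epsilon)$ iterations nevertheless suffice on every instance, for a family of losses containing the exponential and logistic losses. This note gives a short, self-contained proof, which splits the current example weights into a part uncorrelated with every weak learner and a part supported on a weak learnable set. The results are as follows.

- The rate $O(1/\epsilon)$ holds for the whole family, by an argument using no conjugates, theorems of the alternative, hard core, or strong convexity.
- The same splitting recovers Telgarsky's bounds with their original constants.
- For weak learners with values in $\{-1,0,+1\}$ and $m$ examples, $2^{O(m\ln m)}/\epsilon$ iterations suffice under either the exponential or the logistic loss.

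## 1 Introduction

Under the weak learning assumption, the convergence of boosting is easy to explain (Freund and Schapire, 1997). Every weighting of the examples leaves some weak learner correlated with the labels, so the gradient is large whenever the risk is, and each iteration removes a fixed fraction of the risk. Without the assumption, some weightings defeat every weak learner. There may also be no minimizer, and then the usual bounds of convex optimization do not apply.

Telgarsky (2012) handled this situation by dividing the sample into a weak learnable piece and a *hard core*, on which the risk has a minimizer. The pieces are analyzed by different methods, and the estimates are merged in the dual.

This note divides the weights instead of the sample. At any iterate, remove from the weights as much as possible of a weighting that defeats every weak learner. The remainder is supported on a weak learnable set, so its mass is at most a constant times the norm of the gradient. The removed part certifies that the corresponding fraction of each example's loss is, in total, unavoidable. Hence the suboptimality is at most a constant times the norm of the gradient, and the rate follows.

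### 1.1 Outline

Section 2 describes the algorithm and its progress in one step. Section 3 splits the weights, Section 4 turns the splitting into a bound on suboptimality, and Section 5 derives the rates. The complete proof of the rate $O(1/\epsilon)$, stated as Theorem 5.3, consists of Proposition 2.2, Lemma 3.2, Theorem 4.1 and Lemma 5.1.

Telgarsky's explicit constants are defined through the hard core. Section 6 recovers them, together with the fast rate under attainability. The appendix treats other step sizes, numerical bounds on the constants, and the matching lower bound.

### 1.2 Related Work

The theorems reproved here are those of Telgarsky (2012, Sections 6.1–6.3). His proof of the general rate uses Fenchel duality, the theorems of Gordan, Stiemke and Motzkin, the duality of strong convexity and smoothness, and a face-by-face study of projections onto polyhedra. Mukherjee, Rudin and Schapire (2013) independently obtained the rate for the exponential loss, also by decomposing the sample. That decomposition persists in later work (Telgarsky, 2013; Ji and Telgarsky, 2018). The fast rate under attainability goes back to Rätsch, Mika and Warmuth (2001).

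The closest antecedent of the present argument comes from scaling problems. Bürgisser et al. (2019, Theorems 1.17 and 3.21) bound suboptimality by the gradient norm divided by a *weight margin*. The commutative case of their result is Theorem 4.1 below for the exponential loss, with integer matrices and the Euclidean norm. The quantity $\gamma_*$ is their weight margin in another norm, and the idea of splitting off a mean-zero part of the weights is taken from that work. Added here are the termwise convexity argument, which works for the whole loss family, and the application to boosting.

The splitting is also a case of conformal decomposition (Rockafellar, 1969). Lemma 6.1 is an error bound of the type of Hoffman (1952); for such bounds on boxes, see Dadush, Natura and Végh (2020). The line search estimate (Nocedal and Wright, 2006, Chapter 3) and the recursion in Lemma 5.1 are standard, and both appear in Telgarsky's analysis. Everything needed from these sources is proved below.

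## 2 Setup

An instance with $m$ examples and $n$ weak learners is a matrix $A\in[-1,1]^{m\times n}$, where $-A_{ij}$ is the label of example $i$ times the prediction of learner $j$. Assume $A\ne0$, since otherwise every predictor is optimal. Given a loss $g:\mathbb R\to\mathbb R$, write $f(x):=\sum_i g(x_i)$ for a vector $x$ of any length. The goal is to approach
$$\bar f_A:=\inf_{\lambda\in\mathbb R^n}f(A\lambda).$$
Inequalities between vectors are coordinatewise. The loss family is Telgarsky's.

**Definition 2.1.** A loss $g$ belongs to $\mathbb G$ if it is twice continuously differentiable, $g''>0$, $\lim_{z\to-\infty}g(z)=0$, and there are $\eta,\beta>0$ such that
$$g''(x_i)\le\eta\,g(x_i)\qquad\text{and}\qquad g(x_i)\le\beta\,g'(x_i)$$
for all $i$ and all $x\in\mathbb R^m$ with $f(x)\le mg(0)$.

Fix $g\in\mathbb G$ throughout. If $g'$ were nonpositive somewhere, then $g''>0$ would force $g\to\infty$ at $-\infty$. Thus $g'>0$, and consequently $g>0$.

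The algorithm starts at $\lambda_0=0$. Write
$$f_t:=f(A\lambda_t),\qquad \epsilon_t:=f_t-\bar f_A,\qquad G_t:=\|A^\top\nabla f(A\lambda_t)\|_\infty,$$
so that $f_0=mg(0)$. If $G_t=0$, then $\lambda_t$ is optimal, and all later iterates are taken equal to it. Otherwise the algorithm picks a steepest coordinate direction $v\in\{\pm e_1,\dots,\pm e_n\}$, meaning that $h(\alpha):=f(A(\lambda_t+\alpha v))$ has $h'(0)=-G_t$. It then sets $\lambda_{t+1}:=\lambda_t+\alpha v$, for any $\alpha>0$ satisfying the Wolfe conditions
$$h(\alpha)\le h(0)-\alpha G_t/3,\qquad h'(\alpha)\ge-G_t/2 .$$
Such a step exists: $h$ is convex and bounded below, so $h'=-G_t/2$ at some point, and that point qualifies.

**Proposition 2.2.** For every $t$,
$$f_{t+1}\le f_t-\frac{G_t^2}{6\eta f_t}.\tag{1}$$

*Proof.* Suppose $G_t>0$. By the first Wolfe condition and convexity, $h\le f_t\le f_0$ on $[0,\alpha]$. Since $|A_{ij}|\le1$, it follows that $h''\le\eta h\le\eta f_t$ there. The second condition gives $G_t/2\le h'(\alpha)-h'(0)\le\alpha\eta f_t$. Substitute this lower bound on $\alpha$ into the first condition. ∎

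The upper bounds below use nothing about the steps except (1). They therefore also cover exact and closed form line searches (Appendix A.1).

## 3 Generalized Weak Learning Rate

Let $\Phi_A:=\operatorname{Ker}(A^\top)\cap\mathbb R^m_+$ be the set of weightings under which no weak learner is correlated with the labels. For a nonempty set of examples $I\subseteq[m]$, the classical weak learning rate is
$$\gamma_I:=\min\left\{\|A^\top\rho\|_\infty:\ \rho\ge0,\ \|\rho\|_1=1,\ \operatorname{supp}(\rho)\subseteq I\right\}.$$
The minimum exists by compactness. Thus $\gamma_I>0$ exactly when no nonzero element of $\Phi_A$ is supported in $I$, and such a set $I$ is called *weak learnable*.

**Definition 3.1.** $\gamma_*=\gamma_*(A):=\min\{\gamma_I: I\text{ is weak learnable}\}$.

There are finitely many sets $I$, and any nonzero row gives a weak learnable singleton, so $0<\gamma_*<\infty$. If the whole sample is weak learnable, then $\gamma_*$ is its classical rate $\gamma_{[m]}$.

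**Lemma 3.2.** For every $\phi\in\mathbb R^m_+$ there is $\psi\in\Phi_A$ with $\psi\le\phi$ and
$$\gamma_*\|\phi-\psi\|_1\le\|A^\top\phi\|_\infty .$$

*Proof.* Choose $\psi$ to maximize $\|\psi\|_1$ over the compact set $\{\psi\in\Phi_A:\psi\le\phi\}$, which contains $0$. Let $\rho:=\phi-\psi$, and assume $\rho\neq0$, as the claim is otherwise trivial. If a nonzero $u\in\Phi_A$ were supported in $\operatorname{supp}(\rho)$, then $\psi+\delta u$ would be a better choice for small $\delta>0$. So $\operatorname{supp}(\rho)$ is weak learnable, and $\gamma_*\|\rho\|_1\le\|A^\top\rho\|_\infty=\|A^\top\phi\|_\infty$. ∎

**Example 3.3.** Consider the instance of Schapire (2010),
$$M:=\begin{bmatrix}-1&+1\\+1&-1\\-1&-1\end{bmatrix}.$$
Here $\psi=\min\{\phi_1,\phi_2\}\,(1,1,0)$. The remainder is supported in $\{1,3\}$ or in $\{2,3\}$. On each of these sets one weak learner is perfect, so $\gamma_*=1$.

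## 4 Dual Certificate

Applied to the weights $\nabla f(x)$, Lemma 3.2 selects a fraction of each example. At $x$, the selected fractions have zero total gradient with respect to $\lambda$, so no predictor can reduce their total loss.

**Theorem 4.1.** If $x\in\operatorname{Im}(A)$ and $f(x)\le f_0$, then
$$f(x)-\bar f_A\le\frac{\beta}{\gamma_*}\,\|A^\top\nabla f(x)\|_\infty .$$

*Proof.* Take $\psi$ from Lemma 3.2 with $\phi:=\nabla f(x)$, and write $\psi_i=\theta_i\,g'(x_i)$ with $\theta_i\in[0,1]$. For any $y\in\operatorname{Im}(A)$, positivity and convexity of $g$ give
$$f(y)\ \ge\ \sum_i\theta_i\,g(y_i)\ \ge\ \sum_i\theta_i\,g(x_i)+\langle\psi,y-x\rangle\ =\ \sum_i\theta_i\,g(x_i),$$
where the equality uses $A^\top\psi=0$. Taking the infimum over $y$,
$$f(x)-\bar f_A\ \le\ \sum_i(1-\theta_i)\,g(x_i)\ \le\ \beta\sum_i(1-\theta_i)\,g'(x_i)\ =\ \beta\|\phi-\psi\|_1\ \le\ \frac\beta{\gamma_*}\|A^\top\phi\|_\infty.\qquad∎$$

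**Remark 4.2.** The constraint $\psi\le\phi$ is what removes the need for strong convexity. It keeps each $\theta_i$ at most $1$, so that the first inequality only discards nonnegative loss. The original analysis projects $\phi$ onto dual feasible points without this constraint, and uses a lower bound on curvature to control the result.

## 5 Convergence Rates

A bound of the form in Theorem 4.1 converts directly into a rate.

**Lemma 5.1.** Suppose $\kappa>0$ satisfies $\epsilon_t\le\kappa G_t$ for all $t$, and set $K:=6\eta\kappa^2$. Then $\epsilon_t\le Kf_0/(K+t)$ for all $t$.

*Proof.* By (1) and $f_t\le f_0$, it holds that $\epsilon_t-\epsilon_{t+1}\ge\epsilon_t^2/(Kf_0)$. As long as $\epsilon_{t+1}>0$, this gives
$$\frac1{\epsilon_{t+1}}-\frac1{\epsilon_t}\ \ge\ \frac{\epsilon_t-\epsilon_{t+1}}{\epsilon_t^2}\ \ge\ \frac1{Kf_0}.$$
Sum these inequalities and use $\epsilon_0\le f_0$. ∎

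### 5.1 Weak Learnability

When $\Phi_A=\{0\}$ there is nothing to split off, and the classical argument applies.

**Theorem 5.2.** If $\Phi_A=\{0\}$, then $\gamma:=\gamma_{[m]}>0$, and for all $t$,
$$f_t\le f_0\left(1-\frac{\gamma^2}{6\eta\beta^2}\right)^t.$$

*Proof.* Positivity was noted in Section 3. Substitute $G_t\ge\gamma\|\nabla f(A\lambda_t)\|_1\ge\gamma f_t/\beta$ into (1). ∎

### 5.2 General Setting

The main theorem involves the same combination of constants, with $\gamma_*$ in place of $\gamma$.

**Theorem 5.3.** For every instance $A$, every $g\in\mathbb G$, and all $t\ge0$,
$$f(A\lambda_t)-\bar f_A\le\frac{K}{K+t}\,f(A\lambda_0),\qquad\text{where } K:=\frac{6\eta\beta^2}{\gamma_*^2}.$$

*Proof.* By Theorem 4.1, Lemma 5.1 applies with $\kappa=\beta/\gamma_*$. ∎

In particular, $\epsilon_t/f_0\le\epsilon$ once $t\ge K/\epsilon$.

**Remark 5.4.** The loss and the matrix enter $K$ through separate factors, which makes it easy to estimate. The exponential loss has $\eta=\beta=1$. Appendix A.2 shows that the logistic loss admits $\eta=1$ and $\beta=1+m\ln2$, and that $\gamma_*\ge m^{-1-m/2}$ when the entries of $A$ lie in $\{-1,0,+1\}$. For such matrices, the two losses respectively satisfy
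$$K\le6m^{m+2}\qquad\text{and}\qquad K\le6(1+m\ln2)^2m^{m+2}.$$
For the exponential loss on these matrices, the $O(1/\epsilon)$ analysis of Mukherjee, Rudin and Schapire (2013, Section 4) gives $2^{2^{O(m\ln m)}}/\epsilon$ iterations.

The dependence on $t$ in Theorem 5.3 cannot be improved. Telgarsky proved the following bound with $1/(8t)$ in place of $1/(4t)$.

**Theorem 5.5.** With the matrix $M$ of Example 3.3, the logistic loss, and exact line search, $\epsilon_t\ge1/(4t)$ for all $t\ge1$.

The proof is in Appendix A.3.

## 6 Rates in Terms of the Hard Core

This section proves Telgarsky's remaining two upper bounds with their original constants. Their statements require some further notation.

Let $\operatorname{dist}_1$ denote $\ell^1$ distance, and call a product of closed, possibly unbounded intervals a *box*. For a set $S$ meeting $\operatorname{Ker}(A^\top)$, Telgarsky defines
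$$\gamma(A,S):=\inf_{\phi\in S\setminus\operatorname{Ker}(A^\top)}\frac{\|A^\top\phi\|_\infty}{\operatorname{dist}_1(\phi,\,S\cap\operatorname{Ker}(A^\top))},$$
where an empty infimum is read as $+\infty$. For boxes, positivity of this quantity is Lemma 3.2 with some labels flipped.

**Lemma 6.1.** If a box $S$ meets $\operatorname{Ker}(A^\top)$, then $\gamma(A,S)\ge\min_D\gamma_*(DA)>0$, where $D$ ranges over the diagonal $m\times m$ matrices with diagonal entries $\pm1$.

*Proof.* Let $\phi\in S$ and $\psi^0\in S\cap\operatorname{Ker}(A^\top)$. Write $\phi=\psi^0+Dr$ with $r\ge0$. Lemma 3.2, applied to $DA$ and $r$, provides $u$ with $0\le u\le r$, $A^\top Du=0$, and
$$\gamma_*(DA)\,\|r-u\|_1\le\|A^\top Dr\|_\infty=\|A^\top\phi\|_\infty .$$
The point $\psi^0+Du\in\operatorname{Ker}(A^\top)$ lies coordinatewise between $\psi^0$ and $\phi$, hence in $S$. Its distance from $\phi$ is $\|r-u\|_1$. ∎

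The *hard core* $H$ is the union of the supports of the elements of $\Phi_A$, and $E:=[m]\setminus H$. Theorem 5.2 covers $H=\emptyset$, so assume $H\ne\emptyset$. Subscripts $H$ and $E$ select rows or coordinates. Let $\mathcal C$ be the smallest box containing
$$L:=\{z\in\operatorname{Im}(A_H):f(z)\le f_0\},$$
and set
$$S:=\mathbb R^E_+\times\nabla f(\mathcal C),\qquad P:=\nabla f(\mathcal C)\cap\operatorname{Ker}(A_H^\top),$$
$$a_t:=\|\nabla f(A_E\lambda_t)\|_1,\qquad b_t:=\operatorname{dist}_1(\nabla f(A_H\lambda_t),P).$$

**Lemma 6.2.** The box $\mathcal C$ is compact, $f$ is strongly convex over $\mathcal C$, the set $P$ is nonempty, and $\gamma(A,S)>0$. If $c>0$ is a modulus of strong convexity of $f$ over $\mathcal C$, then for all $t$,
$$a_t+b_t\le\frac{G_t}{\gamma(A,S)}\qquad\text{and}\qquad\epsilon_t\le\beta a_t+\frac{b_t^2}{2c}.\tag{2}$$

*Proof.* For each $i\in H$ pick an element of $\Phi_A$ that is positive at $i$. Their sum, restricted to $H$, is a strictly positive vector $p\in\operatorname{Ker}(A_H^\top)$. The coordinates of $z\in L$ are uniformly bounded above, since $g(0)+g'(0)z_i\le g(z_i)\le f_0$. They are then uniformly bounded below, since $\langle p,z\rangle=0$. Thus $L$ and $\mathcal C$ are compact, and strong convexity follows because $g''$ is continuous and positive. A minimizer of $f$ over $L$ also minimizes $f$ over $\operatorname{Im}(A_H)$, so its gradient lies in $P$.

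Since $g'$ is continuous and positive, $S$ is a box within $\mathbb R^m_+$. The definition of $H$ then gives $S\cap\operatorname{Ker}(A^\top)=\{0\}\times P$, so $\gamma(A,S)>0$ by Lemma 6.1. As $A_H\lambda_t\in L$, the point $\nabla f(A\lambda_t)$ lies in $S$, at distance $a_t+b_t$ from $\{0\}\times P$. This proves the first inequality.

For the second, let $x:=A\lambda_t$, let $\psi\in P$ attain the distance $b_t$, and take any $y\in\operatorname{Im}(A)$ with $f(y)\le f_0$. Then $x_H,y_H\in L$ and $\langle\psi,x_H-y_H\rangle=0$, so
$$f(x_H)-f(y_H)\le\langle\nabla f(x_H)-\psi,\,x_H-y_H\rangle-\frac c2\|x_H-y_H\|_2^2\le\frac{\|\nabla f(x_H)-\psi\|_2^2}{2c}\le\frac{b_t^2}{2c}.$$
Add $f(x_E)-f(y_E)\le f(x_E)\le\beta a_t$, and let $f(y)$ tend to $\bar f_A$. ∎

Lemma 6.1 equally gives $\gamma(A,\mathbb R^E\times\nabla f(\mathcal C))>0$.

### 6.1 Attainability

The infimum $\bar f_A$ is attained exactly when $H=[m]$. Indeed, the weights at a minimizer form a strictly positive element of $\Phi_A$, and the converse follows from compactness of $L$.

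**Theorem 6.3.** Suppose $H=[m]$. Then either $\lambda_0$ is optimal, or for all $t$,
$$\epsilon_t\le\epsilon_0\left(1-\frac{c\,\gamma(A,\nabla f(\mathcal C))^2}{3\eta f_0}\right)^t.$$

*Proof.* Here $S=\nabla f(\mathcal C)$ and $a_t=0$. If $\lambda_0$ is not optimal, then $\nabla f(0)\in S\setminus\operatorname{Ker}(A^\top)$, so $\gamma(A,S)$ is finite. By (2), $G_t^2\ge2c\,\gamma(A,S)^2\epsilon_t$. Substitute this into (1) and use $f_t\le f_0$. ∎

### 6.2 General Setting

**Theorem 6.4.** Suppose $1\le|H|\le m-1$. Then $w:=\sup_tb_t$ is finite, and for all $t$,
$$\epsilon_t\le\frac{2f_0}{(t+1)\min\left\{1,\ \gamma(A,S)^2\big/\big(3\eta(\beta+w/(2c))^2\big)\right\}}.$$

*Proof.* The number $w$ is at most the $\ell^1$ diameter of the compact set $\nabla f(\mathcal C)$. Also $\gamma(A,S)$ is finite, by (2) and $a_0>0$. Since $b_t^2\le wb_t$, the inequalities (2) give $\epsilon_t\le\kappa G_t$ with
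$$\kappa:=\frac{\beta+w/(2c)}{\gamma(A,S)}.$$
Apply Lemma 5.1, and note that $K/(K+t)\le\max\{2,K\}/(t+1)$ for $K=6\eta\kappa^2$. ∎

## Appendix A. Miscellaneous Technical Material

### A.1 Other Step Sizes

Use the notation of Section 2. Until $h'$ first vanishes, $h\le f_t$ and hence $h''\le\eta f_t$. So $h'$ cannot vanish before $\alpha':=G_t/(\eta f_t)$, and Taylor's theorem gives
$$h(\alpha')\le f_t-\alpha'G_t+\frac{(\alpha')^2\eta f_t}{2}=f_t-\frac{G_t^2}{2\eta f_t}.$$
Thus (1) holds for the closed form step $\alpha'$. It therefore also holds for exact line search, whenever the minimum along the line is attained.

### A.2 The Constants in Remark 5.4

The logistic loss $g(z)=\ln(1+e^z)$ satisfies $g'=1-e^{-g}$. Hence
$$g''=e^{-g}g'\le g'\le g\qquad\text{and}\qquad g'\ge\frac{g}{1+g}.$$
On the initial level set $g\le m\ln2$, so $\eta=1$ and $\beta=1+m\ln2$ are valid.

Now let $A$ have entries in $\{-1,0,+1\}$, let $I$ be weak learnable, and put $k:=|I|$. Then $1/\gamma_I$ is the maximum of $\sum_i\rho_i$ over the bounded polyhedron
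$$\{\rho\in\mathbb R^I_+:\|A_I^\top\rho\|_\infty\le1\}.$$
The maximum is attained at a vertex. A vertex solves a nonsingular $k\times k$ system whose coefficients and right-hand sides lie in $\{-1,0,+1\}$. In Cramer's rule the denominator is a nonzero integer, and each numerator has absolute value at most $k^{k/2}$ by Hadamard's inequality. Thus $1/\gamma_I\le k^{1+k/2}\le m^{1+m/2}$.

### A.3 Proof of Theorem 5.5

As in Telgarsky's proof, the point is that the iterates grow slowly. Write $\lambda=(\ln p,\ln q)$, so that
$$f(M\lambda)=\ln\frac{(p+q)^2}{pq}+\ln\left(1+\frac1{pq}\right).$$
The first term is at least $\ln4$, and letting $p=q\to\infty$ shows $\bar f_M=\ln4$. Therefore
$$f(M\lambda)-\bar f_M\ge\ln\left(1+\frac1{pq}\right)\ge\frac1{1+pq}.$$

The objective tends to infinity in both directions along each coordinate, so every exact line search is attained. Consider a step which updates $p$, the other case being symmetric. After the step,
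$$0=\frac{\partial}{\partial p}f(M\lambda)=\frac{q}{1+pq}-\frac{2q}{p(p+q)},$$
which simplifies to $p(p-q)=2$. Hence $p>q$ and $p^2-q^2\le2p(p-q)=4$. Since $q$ is unchanged, each step increases $\max\{p,q\}^2$ by at most $4$, and this quantity starts at $1$. After step $t\ge1$, it follows that
$$1+pq=\max\{p,q\}^2-1\le4t,$$
and so $\epsilon_t\ge1/(4t)$. ∎
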